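# NONCONVERGENCE OF THE POLAK-RIBIÈRE-POLYAK METHOD WITH THE ARMIJO LINE SEARCH FOR NEARLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai (2001) proved that the Polak-Ribière-Polyak (PRP) method with the generalized Armijo line search, which backtracks from a stepsize of modulus one, solves uniformly convex problems. We show that the convexity constant in this result can be lowered to zero and no further. For every $\eta<0$ we construct a polynomial in two variables, with bounded level sets and Hessian at least $\eta I$, on which the method approaches a cycle of nonstationary points. This happens for an open set of starting points and for all values of the two line search parameters. Every search direction is a descent direction, every conjugate gradient parameter is positive, and the unit stepsize always satisfies the standard Wolfe conditions. Hence the example also applies to the ordinary Armijo line search and to the PRP+ method.

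*Key words:* Unconstrained optimization, Conjugate gradient, Armijo line search, Global convergence, Counterexample.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

in which $f$ is a smooth function with gradient $g$. The PRP method [11, 12] generates the iterates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.3}$$

$$\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2. \tag{1.4}$$

Here $g_k=g(x_k)$, $f_k=f(x_k)$, the norm is Euclidean, and $\alpha_k$ comes from a line search. Replacing $\beta_k$ by $\max\{\beta_k,0\}$ gives the PRP+ method. The basic question is whether

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{1.5}$$

Powell [14] showed that (1.5) can fail for the PRP method with exact line searches. Gilbert and Nocedal [7] proved (1.5) for the PRP+ method when the level set is bounded and $g$ is Lipschitz continuous. They assumed sufficient descent, $g_k^Td_k\le-c\|g_k\|^2$ with $c>0$, and the standard Wolfe conditions

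$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\qquad 0<\delta<\sigma<1. \tag{1.6}$$

Dai et al. [5] showed that $g_k^Td_k<0$ is enough if the strong Wolfe conditions are used instead, and that the boundedness of the level set cannot be dropped. Recently Diao [6] gave, for any prescribed Wolfe constants, a smooth planar example in which the PRP method fails while taking first local minimizers that satisfy the strong Wolfe conditions. Its iterates go to infinity.

Backtracking line searches were studied by Grippo and Lucidi [8] and by Dai [3]. It is shown in [3, Theorem 3.4] that backtracking until $f_{k+1}-f_k\le-\delta\alpha_k^2\|d_k\|^2$ gives (1.5) without any convexity. For the test of Armijo [2], on the other hand, [3, Theorem 3.5] requires

$$[g(x)-g(y)]^T(x-y)\ge\eta\|x-y\|^2 \tag{1.7}$$

with $\eta>0$. (The statement there allows $\eta=0$, but the proof divides by $\eta$.) Dai regarded Powell's example as evidence against an extension to general functions. That example does not settle the matter, because a step that passes the Armijo test need not be the step that backtracking returns. Nor does it tell us whether a small negative $\eta$ is harmless. This second question cannot be answered by multiplying a bad function by a small constant, since the first trial stepsize is fixed.

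In this paper we show that, for functions with a bounded level set and a locally Lipschitz gradient, condition (1.7) on $\mathbb R^n$ guarantees convergence if and only if $\eta\ge0$. The main result is the counterexample for $\eta<0$ in Theorem 3.5. The short Theorem 3.6 covers $\eta=0$ and shows that two variables are needed. To our knowledge, the example is the first in which the PRP method fails with Armijo backtracking itself. It also shows that the results of [7] and [5] cannot be combined: descent directions and the standard Wolfe conditions do not make the PRP+ method converge, even on a polynomial with bounded level sets.

Prescribing data along a cycle and then interpolating is the approach of Powell [14], developed for the BFGS method in [4, 9]; the example in [4] is also a polynomial with unit stepsizes. Those examples use line minimizers, so that $g_{k+1}^Td_k=0$. Our cycle has $g_k^Td_k=0$ instead. We make it attracting by choosing the Hessians so that a reduced return matrix is nilpotent, a device borrowed from periodic output feedback in control theory (see [1]). Section 2 contains two general lemmas, Section 3 the construction, and Section 4 some comments on its scope.

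## 2. Preliminaries

We work under the following assumption, which implies the one made in [3].

**Assumption 2.1.** *The function $f$ is differentiable on $\mathbb R^n$, its gradient is locally Lipschitz continuous, and $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded.*

We keep the name given in [3] to the generalized Armijo line search.

**Line Search (B).** *Fix $\lambda,\delta\in(0,1)$. For $m=0,1,2,\dots$ try*

$$\alpha_k=\operatorname{sign}(-g_k^Td_k)\,\lambda^m, \tag{2.1}$$

*and accept the first value for which*

$$f(x_k+\alpha_kd_k)-f_k\le\delta\alpha_kg_k^Td_k. \tag{2.2}$$

Along a descent direction this is the ordinary Armijo line search. Our first lemma reduces the construction of $f$ to the choice of finitely many data.

**Lemma 2.2.** *Let $\eta\in\mathbb R$, and let $X_1,\dots,X_m$ be distinct points of $\mathbb R^2$. Suppose that numbers $F_j$, vectors $G_j$ and symmetric matrices $H_j$ satisfy*

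$$H_j\succ\eta I,\qquad F_l-F_j-G_j^T(X_l-X_j)>\frac\eta2\|X_l-X_j\|^2\quad(l\ne j). \tag{2.3}$$

*Then there is a polynomial $f$ with value $F_j$, gradient $G_j$ and Hessian $H_j$ at each $X_j$, such that $\nabla^2f\succeq\eta I$ everywhere and $f(x)\to\infty$ as $\|x\|\to\infty$.*

*Proof.* For some $\theta>0$, (2.3) holds with $\eta+3\theta$ in place of $\eta$. Subtract from the data those of $Q(x)=\frac12(\eta+3\theta)\|x\|^2$. The new data $\tilde F_j,\tilde G_j,\tilde H_j$ satisfy (2.3) with $\eta=0$. For $\omega>0$ the function

$$\psi_j(x)=\tilde F_j+\tilde G_j^T(x-X_j)+\omega\sqrt{\omega^2+(x-X_j)^T\tilde H_j(x-X_j)}-\omega^2$$

is smooth and convex and has the new data at $X_j$. If $\omega$ is small, then $\psi_j(X_l)<\tilde F_l$ for $l\ne j$. Thus $\psi=\max_j\psi_j$ is convex and equals $\psi_j$ near $X_j$.

Fix $R>\max_j\|X_j\|$. Also fix a Hermite basis, that is, $6m$ polynomials each having one of the $6m$ data equal to one and the others zero. Let $\nu\ge1$ bound their degrees.

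Mollify $\psi$, add $Q$, and approximate the result in $C^2$ on $\|x\|\le2R$ by a polynomial. This gives a polynomial whose errors in the original data are as small as we please and whose Hessian is at least $(\eta+2\theta)I$ on that disc. Now add $(\|x\|^2/(2R^2))^M$. This term is convex and tends to zero in $C^2$ on $\|x\|\le R$ as $M\to\infty$. Its Hessian is at least $MR^{-2}(\|x\|^2/(2R^2))^{M-1}I$. For large $M$ we therefore obtain a polynomial $\tilde f$, still with arbitrarily small errors, such that

$$\nabla^2\tilde f(x)\succeq\Big(\eta+\theta\max\{1,(\|x\|/(2R))^\nu\}\Big)I\qquad\text{for all }x.$$

Remove the errors by adding a combination of the basis polynomials. Since the basis is fixed, the last inequality survives with $\theta/2$ in place of $\theta$ once the errors are small enough. The least eigenvalue of the resulting Hessian exceeds $\eta$ and tends to infinity with $\|x\|$, which proves the lemma. $\square$

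The second lemma turns first-order sign conditions into inequalities along whole orbits.

**Lemma 2.3.** *Let $\Theta$ be a $C^1$ map near a fixed point $z^*$. Suppose that $\Theta'(z^*)$ has a simple eigenvalue $\rho\in(0,1)$ with eigenvector $v$, and that its other eigenvalues have modulus less than $\rho$. Let $E_1,\dots,E_m$ be $C^1$ functions, each satisfying either $E_j(z^*)<0$, or $E_j(z^*)=0$ and $E_j'(z^*)v<0$. Then there is an open set $K$ such that:*

*(i) $\Theta(K)\subset K$, and every orbit in $K$ tends to $z^*$;*

*(ii) every $E_j$ is negative on $K$;*

*(iii) any curve $z^*+tv+o(t)$ lies in $K$ for all small $t>0$.*

*Proof.* Write $z=z^*+tv+z'$, with $z'$ in the invariant subspace of the other eigenvalues. On that subspace choose a norm $|\cdot|$ in which $\Theta'(z^*)$ has norm $\rho'<\rho$. Let

$$K=\{z:\ 0<t<t_0,\ |z'|<\theta t\}.$$

Then (iii) is clear, and (ii) holds if first $\theta$ and then $t_0$ are small. For $z\in K$, the components of $\Theta(z)$ are $\rho t+o(t)$ and a vector of norm at most $\rho'\theta t+o(t)$. Hence (i) holds after a further reduction of $t_0$. $\square$

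## 3. Main Results

We identify $\mathbb R^2$ with $\mathbb C$, but continue to write $x^Ty$ for the real inner product. Formula (1.4) becomes

$$\beta_k=|\zeta_k|^2-\operatorname{Re}\zeta_k,\qquad \zeta_k=g_k/g_{k-1}. \tag{3.1}$$

Let $\Psi$ denote the map $(x_{k-1},d_{k-1})\mapsto(x_k,d_k)$ defined by (1.2)–(1.4) with unit stepsize.

By (3.1), $\beta_k=1$ whenever $\zeta_k$ is a root of $r^2-r=1$. Alternating the two roots gives a periodic sequence of gradients, and our cycle is built around this sequence. For all integers $k$ put

$$\chi_k=(-1)^{k+1}\sqrt5,\qquad r_k=\frac{1+\chi_k}2,\qquad \gamma_k=2+r_k=1+r_k^2.$$

We shall often use the identities

$$r_k^2=r_k+1,\qquad r_kr_{k-1}=-1,\qquad r_k\gamma_{k-1}=\chi_k. \tag{3.2}$$

Define $T_0^*=\sqrt{\gamma_0}$ and $T_k^*=r_kT_{k-1}^*$. Then $T_{k+2}^*=-T_k^*$ and $(T_k^*)^2=\gamma_k$. Throughout, $p$ is a large integer and $\epsilon=p^{-1/2}$.

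**Lemma 3.1.** *For all large $p$ there are real sequences $T_k\neq0$ and $B_k>0$ of period 4, and points $X_k$ with $X_{k+4}=e^{-2\pi i/p}X_k$, such that the vectors*

$$D_k=X_{k+1}-X_k,\qquad G_k=i\epsilon T_kD_k$$

*satisfy $D_0=1$ and*

$$D_k+G_k=B_kD_{k-1},\qquad B_k=G_k^T(G_k-G_{k-1})/\|G_{k-1}\|^2. \tag{3.3}$$

*As $p\to\infty$ we have $T_k\to T_k^*$, $B_k\to1$ and $|D_k|\to1$. Any two of the points $X_0,\dots,X_{4p-1}$ are at least $1/2$ apart.*

*Proof.* For a sequence $T_k$ of period 4 near $T_k^*$, set $q_k=T_{k-1}/T_k$ and

$$B_k=q_k+q_k^2(1+\epsilon^2T_k^2),\qquad D_0=1,\qquad D_k=\frac{B_kD_{k-1}}{1+i\epsilon T_k}. \tag{3.4}$$

The first relation in (3.3) is immediate. For $\zeta=G_k/G_{k-1}=B_k/(q_k(1+i\epsilon T_k))$ we have

$$|\zeta|^2-\operatorname{Re}\zeta=\frac{B_k(B_k-q_k)}{q_k^2(1+\epsilon^2T_k^2)}=B_k,$$

which is the second relation. Note that $B_k=1$ when $\epsilon=0$ and $T=T^*$.

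We have $D_{k+4}=e^{-2\pi i/p}D_k$ provided that

$$\sum_{k=0}^3\log\frac{B_k}{\sqrt{1+\epsilon^2T_k^2}}=0,\qquad \frac1\epsilon\sum_{k=0}^3\arctan(\epsilon T_k)-2\pi\epsilon=0. \tag{3.5}$$

Both left sides extend smoothly to $\epsilon=0$ and vanish at $(\epsilon,T)=(0,T^*)$. At that point their derivatives with respect to $\log|T_k|$ are $\gamma_k-\gamma_{k-1}=\chi_k$ and $T_k^*$, respectively. The vectors $(-\sqrt5,T_0^*)$ and $(\sqrt5,T_1^*)$ are independent, because $T_0^*,T_1^*>0$. By the implicit function theorem, (3.5) has a solution with $T\to T^*$ as $\epsilon\to0$. Define $X_0$ by $X_0+D_0+\dots+D_3=e^{-2\pi i/p}X_0$, and let $X_{k+1}=X_k+D_k$.

Finally, $D_k=e^{-2\pi ik/(4p)}(1+o(1))$ uniformly in $k$. A sum of $m\le2p$ consecutive numbers $e^{-2\pi ik/(4p)}$ has modulus at least $2m/\pi$. Hence $|X_{k+m}-X_k|\ge m/2$ for $1\le m\le2p$ and large $p$. $\square$

Near $(X_k,D_k)$ we use real coordinates $(\xi,h,\ell,w)$ defined by

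$$x=X_k+D_k\Big(\xi+\frac{i\epsilon h}{T_k}\Big),\qquad d=D_k\Big(1+\ell+\frac{i\epsilon w}{T_k}\Big). \tag{3.6}$$

Let $a_k,b_k,c_k$ be sequences of period 4 that do not depend on $p$. We require the second-order Taylor polynomial of $f$ at $X_k$ to be

$$\epsilon^2|D_k|^2\Big(h+\tfrac12a_k\xi^2+b_k\xi h+c_kh^2\Big). \tag{3.7}$$

Then $f(X_k)=0$ and $g(X_k)=G_k$, so $(X_k,D_k)$ is an orbit of $\Psi$ with period $4p$.

**Lemma 3.2.** *In the coordinates (3.6), the Jacobian of $\Psi$ at $(X_{k-1},D_{k-1})$ has period 4 in $k$. As $p\to\infty$ it tends to the matrix of the linear recurrence*

$$\begin{aligned}
\xi_k&=\xi_{k-1}+\ell_{k-1}, & h_k&=r_k(h_{k-1}+w_{k-1})+\gamma_k\xi_k,\\
\ell_k&=\ell_{k-1}+\gamma_k(u_k-u_{k-1}),\qquad & w_k&=r_kw_{k-1}+\gamma_k(\ell_k-u_k),
\end{aligned} \tag{3.8}$$

*where*

$$u_k=b_k\xi_k+2c_kh_k. \tag{3.9}$$

*Further, $f(x)$ and $g(x)^Td$ vanish at $(X_k,D_k)$, and their linear parts there are, respectively,*

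$$\epsilon^2|D_k|^2h\qquad\text{and}\qquad\epsilon^2|D_k|^2(w+a_k\xi+b_kh). \tag{3.10}$$

*Proof.* These derivatives depend only on (3.7), so we may take $f$ equal to (3.7) near $X_k$. With $m_k=a_k\xi_k+b_kh_k$, its gradient is

$$g_k=D_k\big(\epsilon^2m_k+i\epsilon T_k(1+u_k)\big). \tag{3.11}$$

This gives (3.10). By (3.4), the relations $x_k=x_{k-1}+d_{k-1}$ and $d_k+g_k=\beta_kd_{k-1}$ read

$$\xi_k+\frac{i\epsilon h_k}{T_k}=\frac{1+i\epsilon T_k}{B_k}\Big(\xi_{k-1}+\ell_{k-1}+i\epsilon\,\frac{h_{k-1}+w_{k-1}}{T_{k-1}}\Big),$$

$$1+\ell_k+\epsilon^2m_k+i\epsilon\Big(\frac{w_k}{T_k}+T_k(1+u_k)\Big)=\beta_k\,\frac{1+i\epsilon T_k}{B_k}\Big(1+\ell_{k-1}+\frac{i\epsilon w_{k-1}}{T_{k-1}}\Big).$$

Here $\beta_k$ is given by (3.1) with

$$\zeta_k=\frac{B_k}{1+i\epsilon T_k}\cdot\frac{T_k(1+u_k)-i\epsilon m_k}{T_{k-1}(1+u_{k-1})-i\epsilon m_{k-1}}.$$

Take real parts, and imaginary parts divided by $\epsilon$. This expresses the new coordinates as smooth functions of the old ones and of $(\epsilon,T)$, including at $\epsilon=0$. The coefficients have period 4.

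At $(\epsilon,T)=(0,T^*)$ we obtain the equations for $\xi_k$ and $h_k$ in (3.8), together with

$$1+\ell_k=\beta_k(1+\ell_{k-1}),\qquad w_k=\beta_kr_kw_{k-1}+\gamma_k(\ell_k-u_k),\qquad \zeta_k=r_k\frac{1+u_k}{1+u_{k-1}}.$$

To first order, $\beta_k=1+(2r_k^2-r_k)(u_k-u_{k-1})$. Since $2r_k^2-r_k=\gamma_k$, the other two equations follow. $\square$

The next lemma is the key step. The positivity of $c_k$ is what will make $f$ nearly convex.

**Lemma 3.3.** *There are positive numbers $c_k$ of period 4 such that, with $b_k=5c_k-3$, the matrix of four steps of (3.8)–(3.9) has eigenvalues $1,0,0,0$.*

*Proof.* For any $c_k$, substitution and (3.2) show that

$$\xi_k=-2,\quad h_k=5,\quad \ell_k=0,\quad w_k=-3-9r_k,\quad u_k=6 \tag{3.12}$$

is a periodic solution. For a general solution put

$$Y_k=2h_k+5\xi_k,\qquad Z_k=2w_k-(3+9r_k)\xi_k,\qquad N_k=Y_k+5\ell_k.$$

The state at index $k$ is a multiple of (3.12) exactly when $Y_k=Z_k=\ell_k=0$. Since $u_k=-3\xi_k+c_kY_k$, (3.8) gives

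$$\begin{aligned}
Y_k&=r_k(Y_{k-1}+Z_{k-1})+(9+2r_k)\ell_{k-1},\\
\ell_k&=(1-3\gamma_k)\ell_{k-1}+\gamma_k(c_kY_k-c_{k-1}Y_{k-1}),\\
Z_k&=r_kZ_{k-1}+(9-3r_k)\ell_{k-1}+2\gamma_k(\ell_k-c_kY_k).
\end{aligned} \tag{3.13}$$

Subtracting the first equation from the third, we get

$$Z_k=Y_k-r_kN_{k-1}+2\gamma_k(\ell_k-c_kY_k). \tag{3.14}$$

Inserting this into the first equation at index $k+1$ yields

$$Y_{k+1}=(1+\chi_{k+1}-2\chi_{k+1}c_k)Y_k+(10+3\chi_{k+1})\ell_k+N_{k-1}. \tag{3.15}$$

Set $c_1=c_3=(25-\sqrt5)/50$. With this choice, for even $k$ the formula for $\ell_k$ involves $Y_{k-1}$ and $\ell_{k-1}$ only through $N_{k-1}$. For even $k$ and $c=c_k$, (3.13) and (3.15) now give, in turn,

$$\begin{aligned}
\ell_k&=\tfrac{5-\sqrt5}2\,cY_k-\tfrac{13-3\sqrt5}{10}N_{k-1},\\
Y_{k+1}&=\Big(1+\sqrt5+\tfrac{35+\sqrt5}2\,c\Big)Y_k-\tfrac{75+9\sqrt5}{10}N_{k-1},\\
\ell_{k+1}&=\tfrac{6+\sqrt5}5Y_{k+1}-(15+\sqrt5)\,cY_k+\tfrac{31}5N_{k-1},\\
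Y_{k+2}&=\tfrac45Y_{k+1}+(10-3\sqrt5)\ell_{k+1}+Y_k+5\ell_k.
\end{aligned} \tag{3.16}$$

Therefore $(Y_{k+2},N_{k+1})^T=M(c_k)(Y_k,N_{k-1})^T$, where

$$M(c)=\begin{pmatrix}\dfrac{14+41\sqrt5+(225+47\sqrt5)c}5&-\dfrac{270+348\sqrt5}{25}\\[3mm]12+8\sqrt5+(50+16\sqrt5)c&-\dfrac{130+69\sqrt5}5\end{pmatrix}.$$

Its trace and determinant are

$$\operatorname{tr}M(c)=\frac{(225+47\sqrt5)c-116-28\sqrt5}5\approx66.02\,c-35.72,$$

$$\det M(c)=\frac{239+8\sqrt5-(825-17\sqrt5)c}5\approx51.38-157.40\,c.$$

Let $c_0=(239+8\sqrt5)/(825-17\sqrt5)\approx0.3264$. Then $\det M(c_0)=0$ and $\operatorname{tr}M(c_0)<-14$. For $2\times2$ matrices,

$$\operatorname{tr}(AB)=\operatorname{tr}A\operatorname{tr}B+\det(A-B)-\det A-\det B.$$

Since $M(c)-M(c_0)$ has a zero column, it follows that

$$\operatorname{tr}\big(M(c)M(c_0)\big)=\operatorname{tr}M(c)\operatorname{tr}M(c_0)-\det M(c).$$

The right side exceeds $35\cdot14-52>0$ at $c=0$ and is less than $-30\cdot14+107<0$ at $c=1$. Let $c_2\in(0,1)$ be its zero; numerically, $c_2\approx0.5845$.

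The matrix $M(c_2)M(c_0)$ has zero trace and determinant, so it is nilpotent. Thus every solution has $Y_k=N_{k-1}=0$ for all even $k\ge12$. By (3.16) and (3.14), also $\ell_k=Z_k=0$ for these $k$. Hence a power of the four-step matrix maps $\mathbb R^4$ into the line spanned by its fixed vector (3.12), and the lemma follows. $\square$

Along (3.12) the linear part of $f$ is constant in the limit. We now perturb this solution so that $f$ decreases.

**Lemma 3.4.** *The sequences $a_k,b_k$ and $c_k>0$ can be chosen so that the following hold for all large $p$.*

*(i) In the coordinates (3.6), the Jacobian of $\Psi^4$ at $(X_0,D_0)$ has a simple eigenvalue in $(0,1)$ that exceeds the moduli of its other eigenvalues.*

*(ii) A corresponding eigenvector $v_p$ tends, as $p\to\infty$, to a vector with nonzero $\xi$-component.*

*(iii) Along the linearized orbit starting from $v_p$, the first variations of $g_k^Td_k$ and of $f_{k+1}-f_k-g_k^Td_k$ are negative for every $k\ge0$.*

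*Proof.* Take $c_k$ from Lemma 3.3. Disregarding (3.9) for the moment, we seek a solution of (3.8) in which $h_k=5\mu^k$ and each of $\xi_k,\ell_k,w_k,u_k$ is $\mu^k$ times a sequence of period 2. This is a linear system of eight equations in eight unknowns. For $\mu=1$ it has the solution (3.12).

The system is nonsingular at $\mu=1$. To see this, consider a solution of period 2 with $h_k=0$. The equations for $\ell_k$ give

$$\ell_1-\ell_0=\gamma_1(u_1-u_0)=\gamma_0(u_1-u_0),$$

so $u_k=u$ and $\ell_k$ are constant. The equations for $\xi_k$ then show that $\ell_k=0$ and that $\xi_k=\xi$ is constant. Those for $w_k$ give $2w_k=-(1+3r_k)u$. Those for $h_k$ give $(3-r_k)u+2(2+r_k)\xi=0$ for both values of $r_k$. Hence $3u+4\xi=0$ and $u=2\xi$, and the solution is zero.

For $\mu$ near 1 the system thus has a solution near (3.12), and in particular $\xi_k\neq0$. Using this solution, define $b_k$ by (3.9) and then $a_k$ by

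$$w_k+a_k\xi_k+b_kh_k=\tfrac12(h_{k+1}-h_k). \tag{3.17}$$

Both sequences have period 4, and $b_k\to5c_k-3$ as $\mu\to1$. By Lemma 3.3 we can fix $\mu<1$ so close to 1 that the eigenvalue $\mu^4$ of the four-step matrix is simple and exceeds the moduli of the others.

Statements (i) and (ii) now follow from Lemma 3.2 by continuity. By (3.10) and (3.17), each of the two variations in (iii), divided by $\epsilon^2$, tends to $\frac12(h_{k+1}-h_k)<0$. Thus (iii) holds for $k=0,\dots,3$ when $p$ is large. Every four steps multiply the variations by the positive eigenvalue in (i), so it holds for all $k\ge0$. $\square$

It remains to reach the cycle by a steepest descent step and to interpolate.

**Theorem 3.5.** *For every $\eta<0$ there are a polynomial $f$ on $\mathbb R^2$, with bounded level sets and $\nabla^2f\succeq\eta I$ everywhere, and a nonempty open set $U$ with the following property. For every $x_1\in U$ and all $\lambda,\delta\in(0,1)$, the PRP method with line search (B) satisfies, for all $k\ge1$,*

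$$\alpha_k=1,\qquad f_{k+1}-f_k<g_k^Td_k<0,\qquad g_{k+1}^Td_k>0,\qquad\beta_{k+1}>0, \tag{3.18}$$

*and*

$$\|g_k\|\ge1. \tag{3.19}$$

*The iterates approach a finite cycle. The PRP+ method generates the same iterates, and every step satisfies (1.6) for all $0<\delta<\sigma<1$.*

*Proof.* Prescribe the Taylor data (3.7) at $X_0,\dots,X_{4p-1}$, with the coefficients of Lemma 3.4. In the orthonormal frame $(D_k,iD_k)/|D_k|$, the Hessian at $X_k$ is

$$H_k=\begin{pmatrix}\epsilon^2a_k&\epsilon T_kb_k\\ \epsilon T_kb_k&2c_kT_k^2\end{pmatrix}.$$

Since $c_k>0$, we have $H_k\succ\eta I$ for large $p$.

We next prescribe data at a starting point. Let $v=(v_x,v_d)$ be the vector $v_p$ written in the original variables. Put

$$x(t)=X_0+tv_x,\qquad d(t)=D_0+tv_d,\qquad G(t)=G_0+tH_0v_x,$$

$$\kappa(t)=\frac{\|G(t)\|^2}{d(t)^T(d(t)+G(t))},\qquad s(t)=\kappa(t)\big(d(t)+G(t)\big).$$

Then $\kappa(0)=\epsilon^2T_0^2>0$. The definition of $\kappa$ gives $G^T(G+s)=\kappa\|d+G\|^2$, and therefore

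$$\frac{G^T(G+s)}{\|s\|^2}=\frac1\kappa,\qquad -G+\frac1\kappa s=d. \tag{3.20}$$

In other words, if $g_1=-s(t)$ and $g_2=G(t)$, then $\beta_2=1/\kappa(t)$ and $d_2=d(t)$.

By (3.11), $G(0)$ and $G'(0)$ are $O(\epsilon)$. Hence $s_0=s(0)$ and $s'(0)$ are $O(\epsilon^2)$, while $\|v_x\|$ has a positive limit by Lemma 3.4(ii). At the point $\hat X=X_0-s_0$ prescribe the value and gradient

$$\hat F=(1+|\eta|/4)\|s_0\|^2,\qquad\hat G=-s_0,$$

and a symmetric Hessian $\hat H$ with

$$\hat H\big(v_x-s'(0)\big)=-s'(0). \tag{3.21}$$

We can take $\hat H$ to be a multiple of a reflection, with norm $\|s'(0)\|/\|v_x-s'(0)\|=O(\epsilon^2)$. Then $\hat H\succ\eta I$ for large $p$.

We check the second condition in (2.3) for these $4p+1$ points. For the pair $\hat X,X_0$, its left side in the two orders equals

$$-\hat F+\|s_0\|^2=\tfrac\eta4\|s_0\|^2\qquad\text{and}\qquad\hat F+\kappa(0)\|G_0\|^2,$$

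and both exceed $\frac\eta2\|s_0\|^2$. Any other two points are at least $1/3$ apart, and all prescribed values and gradients are $O(\epsilon)$. For such a pair the left side is at least $-O(\epsilon)$ times the squared distance, uniformly. So (2.3) holds for large $p$. Fix such a $p$, and let $f$ be the polynomial given by Lemma 2.2.

Apply Lemma 2.3 to $\Theta=\Psi^{4p}$ at $z^*=(X_0,D_0)$. In the coordinates (3.6), its Jacobian is the $p$-th power of the matrix in Lemma 3.4(i). Number the steps of an orbit starting near $z^*$ from zero. As the functions $E_j$ take, for $0\le k<4p$,

$$g_k^Td_k,\qquad f_{k+1}-f_k-g_k^Td_k,\qquad -g_{k+1}^Td_k,\qquad-\beta_{k+1},\qquad\tfrac12\|G_k\|-\|g_k\|.$$

The first two vanish at $z^*$ and have negative derivative along $v$, by Lemma 3.4(iii). The other three are negative at $z^*$, because $B_{k+1}>0$ and (3.3) gives $G_{k+1}^TD_k=\|G_{k+1}\|^2/B_{k+1}$. We obtain an open set $K$ such that every orbit of $\Psi$ starting in $K$ approaches the cycle and keeps all five quantities negative at every step.

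Now start from $x_1=x(t)-s(t)$. By (3.21), $g(x_1)=-s(t)+O(t^2)$, and also $g(x(t))=G(t)+O(t^2)$. It follows from (3.20) that

$$\Psi\big(x_1,-g(x_1)\big)=z^*+tv+O(t^2),$$

which lies in $K$ for small $t>0$. At $x_1=\hat X$ the unit step gives

$$f_2-f_1=-\hat F<-\|s_0\|^2=g_1^Td_1,\qquad g_2^Td_1=\kappa(0)\|G_0\|^2>0,\qquad\beta_2=1/\kappa(0)>0.$$

Hence the inequalities in (3.18) for $k=1$, and $\|g_1\|>\|s_0\|/2$, hold on an open neighborhood $V$ of $\hat X$. The set

$$U=\{x_1\in V:\ \Psi(x_1,-g(x_1))\in K\}$$

is open and nonempty.

For $x_1\in U$, the unit-step iteration satisfies the inequalities in (3.18) for all $k$. They imply that $\alpha_k=1$ is the first trial in (2.1) and that it passes (2.2) for every $\delta\in(0,1)$. So line search (B) produces exactly this iteration. The same inequalities give the assertions on the PRP+ method and on (1.6).

Finally, $\|g_k\|$ has a positive lower bound independent of $k$ and of $x_1\in U$. Replace $f(x)$ by $R^2f(x/R)$ and $U$ by $RU$. This multiplies all iterates and gradients by $R$ and preserves both the Hessian bound and (3.18). For large $R$ we obtain (3.19). $\square$

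Neither the condition $\eta<0$ nor the number of variables in Theorem 3.5 can be improved. The proof uses only standard tools: the restart property of (1.4) observed by Powell [13], the estimate of [3, Lemma 2.3], and an inequality for smooth convex functions [10, Theorem 2.1.5].

**Theorem 3.6.** *Let Assumption 2.1 hold, and suppose that the PRP method with line search (B) never reaches a stationary point. If $n=1$, then (1.5) holds. If $f$ is convex, then $\lim_{k\to\infty}\|g_k\|=0$ for any $n$.*

*Proof.* Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Let $L$ be a Lipschitz constant of $g$ on a ball containing all points within distance $\lambda^{-1}\operatorname{diam}\mathcal L$ of $\mathcal L$. By (2.2), $g_k^Ts_k\to0$. If $0<|\alpha_k|<1$, the rejection of $\alpha_k/\lambda$ gives

$$|\alpha_k|\ge\frac{2\lambda(1-\delta)}L\,\frac{|g_k^Td_k|}{\|d_k\|^2}.$$

Consequently

$$\min\big\{|g_k^Td_k|,\ (g_k^Td_k)^2/\|d_k\|^2\big\}\to0, \tag{3.22}$$

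where the minimum is read as zero if $d_k=0$.

Suppose that (1.5) fails. Then $\|g_k\|$ is bounded above and away from zero, so $|\beta_{k+1}|\le C\|y_k\|$ for some constant $C$.

If $n=1$, (3.22) forces $d_k\to0$. Then $g_{k+1}=\beta_{k+1}d_k-d_{k+1}\to0$, a contradiction.

If $f$ is convex, let $z=x_{k+1}-y_k/L$, which is within $\|s_k\|$ of $x_{k+1}$. We have

$$f_k+g_k^T(z-x_k)\le f(z)\le f_{k+1}+g_{k+1}^T(z-x_{k+1})+\tfrac L2\|z-x_{k+1}\|^2,$$

and hence

$$\|y_k\|^2/(2L)\le f_{k+1}-f_k-g_k^Ts_k\le|g_k^Ts_k|\to0.$$

Thus $\beta_k\to0$. By (1.3), $d_k$ is bounded and $d_k+g_k\to0$, which contradicts (3.22).

So (1.5) holds in both cases. In the convex case some accumulation point is therefore a minimizer. Since $f_k$ is nonincreasing, all accumulation points are minimizers, and $g_k\to0$. $\square$

## 4. Discussion

Theorems 3.5 and 3.6 determine the range of $\eta$ for which [3, Theorem 3.5] remains true, under Assumption 2.1 and with (1.7) required on $\mathbb R^n$. They also separate the two line searches of [3]: on the polynomials of Theorem 3.5, the test $f_{k+1}-f_k\le-\delta\alpha_k^2\|d_k\|^2$ gives (1.5), while the Armijo test does not.

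Two common safeguards never act in the example, namely truncating negative values of $\beta_k$ and restarting when $d_k$ is not a descent direction. What is lost is sufficient descent, since $g_k^Td_k\to0$ while $\|g_k\|\ge1$. Any other fixed first trial stepsize $\bar\alpha>0$ is covered by applying Theorem 3.5 with $\bar\alpha\eta$ in place of $\eta$ and dividing $f$ by $\bar\alpha$. Adaptive first trial stepsizes and periodic restarts are not covered.

For $n>2$, adding the squares of the remaining variables gives failure from starting points in the plane, but we claim an open set of starting points only for $n=2$. We also do not claim that the failure persists when $f$ is perturbed. The construction gives no bound on the degree of $f$, and its Lipschitz constant grows as $\eta\to0$, because the gradient changes by order $\epsilon$ over the distance $O(\epsilon^2)$ from $\hat X$ to $X_0$. It remains open whether, for given $\lambda$, $\delta$ and Lipschitz constant, some negative $\eta$ depending on these quantities still guarantees (1.5).
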